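# Bayesian neural network unit priors with dependent weights: the exact range of generalized Weibull-tail parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent weights, the units of a finite Bayesian neural network become heavier-tailed at every layer. For Gaussian weights, layer $\ell$ has generalized Weibull-tail parameter $2/\ell$. We determine how much of this survives when the weights keep their marginal laws but become dependent. For independent symmetric layers with nonsingular covariance, we characterize all attainable sequences of tail parameters. In the Gaussian case, tails may stall for one layer but never for two, and the parameter of layer $\ell$ ranges over exactly $[2/\ell,\,2/\lceil \ell/2\rceil]$. Every attainable sequence is produced by exchangeable, uncorrelated weights that are arbitrarily close to iid. When layers may depend on each other, $k$-wise independence guarantees the usual formula up to depth $k$ and no further.

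## 1 Introduction

A prior on the weights of a neural network induces a prior on its units. At finite width, one of the best understood features of this induced prior is its tail.

For iid Gaussian weights, Vladimirova et al. (2019) gave sub-Weibull bounds, and Zavatone-Veth and Pehlevan (2021) and Noci et al. (2021) computed exact densities. Vladimirova, Arbel and Girard (2021a) introduced the generalized Weibull-tail (GWT) class to handle other weight laws. For ReLU networks with independent symmetric weights of tail parameter $\beta_w^{(\ell)}$ in layer $\ell$, they showed that the units are GWT with parameter given by

$$\frac1{\beta^{(\ell)}}=\frac1{\beta_w^{(1)}}+\dots+\frac1{\beta_w^{(\ell)}}.\tag{1}$$

Dependent priors are also used in practice (Fortuin et al., 2022), and much of their theory concerns infinite width (Lee et al., 2023; Nait Saada et al., 2023). Vladimirova et al. (2021a, Section 5) suggest that their finite-width theory extends to correlated weights, but give no conditions. We find the exact limits of such an extension.

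**Contributions.**

- We prove a lower bound on the tails under dependence within layers (Theorem 3.1). The sum in (1) is replaced by the largest sum over pairwise non-adjacent layers.
- We construct priors realizing every sequence of tail parameters that our inequalities allow, as well as priors whose units are not GWT at all (Theorem 3.2). They have prescribed marginals and match the iid prior in all moments up to any fixed order.
- We give conditions under which (1) remains true (Theorem 3.3), and find the exact order of independence that it requires at a given depth (Theorem 3.4).

Related work is discussed in Section 4. Proofs are in the appendices.

## 2 Generalized Weibull-tail variables and their moments

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $\mathbf 1$ for the all-ones vector. Positive constants $c,C$, the relation $\asymp$ and the terms $o(1)$ may depend on the network, the prior and the input.

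**Definition 2.1** (Vladimirova et al., 2021a). We write $X\sim\mathrm{GWT}_{\mathbb R}(\beta)$ if, for large $t$, each of the two tails of $X$ lies between $e^{-t^\beta l_1(t)}$ and $e^{-t^\beta l_2(t)}$ for some slowly-varying $l_1,l_2$.

Dependence is easier to handle through moments. The following lemma is of a standard kind; compare Cadena et al. (2017) and Vladimirova et al. (2019).

**Lemma 2.1 (Tails and moments).**

1. $X\sim\mathrm{GWT}_{\mathbb R}(\beta)$ if and only if $\mathbb P(\pm X\ge t)=\exp(-t^{\beta+o(1)})$ for both signs.
2. If $X$ is symmetric and $p^{\lambda-o(1)}\le\|X\|_p\le p^{\Lambda+o(1)}$ as $p\to\infty$, with $0<\lambda\le\Lambda$, then
$$\exp(-t^{1/\lambda+o(1)})\le\mathbb P(X\ge t)\le\exp(-t^{1/\Lambda-o(1)}).$$
3. A symmetric $X$ is $\mathrm{GWT}_{\mathbb R}(1/\theta)$ if and only if $\|X\|_p=p^{\theta+o(1)}$.

Since $\|X\|_p$ is monotone in $p$, it suffices to check these moment conditions along even integers or along powers of two.

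## 3 Induced priors under dependent weights

Consider a network with widths $H_0,\dots,H_L$, input $h^{(0)}=x\ne0$, and

$$g^{(\ell)}=W^{(\ell)}h^{(\ell-1)},\qquad h^{(\ell)}=\phi(g^{(\ell)}).$$

Row $j$ of $W^{(\ell)}$ is $w_j^{(\ell)}=(w_{ji}^{(\ell)})_i$. Every weight of layer $\ell$ has marginal law $\mu_\ell$, which is symmetric and $\mathrm{GWT}_{\mathbb R}(1/a_\ell)$. Gaussian weights correspond to $a_\ell=1/2$.

The activation $\phi$ is Lipschitz and satisfies, for some $\kappa>0$,

$$\phi(z)-\phi(-z)=\kappa z,\qquad \liminf_{z\to+\infty}\phi(z)/z>0.\tag{2}$$

This covers ReLU, PReLU with non-negative slope, Softplus, GELU, SiLU and the identity. It does not cover ELU.

### 3.1 Dependence within layers

**Definition 3.1 (Admissible prior).** A prior is *admissible* if the matrices $W^{(\ell)}$ are independent, each has the same law as its negative, and the entries of each have a nonsingular covariance matrix. The smallest eigenvalue of that matrix is denoted by $\sigma_\ell^2$.

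Put $m_\ell=m_\ell(p)=\|h^{(\ell)}\|_p$.

**Lemma 3.1 (One-layer and two-layer bounds).** *For an admissible prior, every $p\ge2$ and every unit $j$,*

$$\sigma_\ell\,m_{\ell-1}\le\|g_j^{(\ell)}\|_p\le\|w_j^{(\ell)}\|_p\,m_{\ell-1},\tag{3}$$

$$\|g_j^{(\ell)}\|_p\ge\tfrac12\kappa\,\sigma_{\ell-1}\,\|w_j^{(\ell)}\|_p\,m_{\ell-2}\qquad(\ell\ge2),\tag{4}$$

$$m_\ell\asymp\max_j\|g_j^{(\ell)}\|_p\ge c.\tag{5}$$

Inequality (4) is the source of the lower bound. The large weights of layer $\ell$ may cancel against a large signal. However, layer $\ell-1$ can redirect its own input, at a constant cost, so that this cancellation does not occur.

**Definition 3.2 (Feasible profile).** A sequence $\theta_0=0,\ \theta_1=a_1,\ \theta_2,\dots,\theta_L$ is *feasible* if

$$\max\{\theta_{\ell-1},\ \theta_{\ell-2}+a_\ell\}\ \le\ \theta_\ell\ \le\ \theta_{\ell-1}+a_\ell\qquad(2\le\ell\le L).\tag{6}$$

The largest feasible profile is $\Lambda_\ell=a_1+\dots+a_\ell$, as in (1). The smallest is

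$$\lambda_\ell=\max\Big\{\sum_{r\in I}a_r:\ I\subseteq\{1,\dots,\ell\}\text{ contains no two consecutive integers}\Big\}.$$

**Theorem 3.1 (Lower bound).** *For every admissible prior and Lebesgue-almost every input $x$, all units satisfy*

$$\exp(-t^{1/\lambda_\ell+o(1)})\le\mathbb P(g_j^{(\ell)}\ge t)\le\exp(-t^{1/\Lambda_\ell-o(1)}).$$

*If, for each $\ell$, the pre-activations of layer $\ell$ are $\mathrm{GWT}_{\mathbb R}(1/\theta_\ell)$, then $(\theta_\ell)$ is feasible.*

A simple log-concave prior already attains the lower bound.

**Example 3.1.** Let all widths be at least 2. Independently in each layer, take $W=\mathbf 1z^\top+U$. Here $z$ is standard Gaussian on the hyperplane $\mathbf 1^\perp$, and $U$ is an independent matrix of iid uniform entries on $[-1,1]$. The weights are $\mathrm{GWT}_{\mathbb R}(2)$. For every input not proportional to $\mathbf 1$, the successive layers have tail parameters

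$$2,\ 2,\ 1,\ 1,\ \tfrac23,\ \tfrac23,\dots\qquad\text{instead of}\qquad 2,\ 1,\ \tfrac23,\ \tfrac12,\ \tfrac25,\ \tfrac13,\dots$$

Without $U$ one gets $g^{(2)}=0$, so nonsingularity cannot be dropped from Theorem 3.1.

Our main construction shows that (6) is the complete list of constraints, even among priors that are nearly iid.

**Theorem 3.2 (Every feasible profile occurs).** *Let $H_1,\dots,H_{L-1}\ge2$. Fix the marginals $\mu_1,\dots,\mu_L$, an integer $K\ge2$ and $\varepsilon>0$. For every feasible profile there is an admissible prior such that*

$$g_j^{(\ell)}\sim\mathrm{GWT}_{\mathbb R}(1/\theta_\ell)\qquad\text{for all }\ell,\ j\text{ and }x\ne0.$$

*Moreover, the law of each layer:*

- *(a) is invariant under permutations of rows and permutations of columns;*
- *(b) has a strictly positive density with respect to the iid law, and is within $\varepsilon$ of it in total variation;*
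- *(c) has the same mixed moments as the iid law up to order $K$.*

*There is also an admissible prior satisfying (a)–(c) under which, for every $x\neq0$, no pre-activation beyond the first layer is GWT with any parameter.*

For Gaussian marginals, put $d_\ell=2/\beta^{(\ell)}-2/\beta^{(\ell-1)}$ and $d_1=1$. The attainable sequences are exactly those with

$$0\le d_\ell\le1,\qquad d_{\ell-1}+d_\ell\ge1.$$

We next identify dependence structures that preserve (1).

**Theorem 3.3 (Conditions for additivity).** *Let the prior be admissible. Suppose that, for each $\ell$, at least one of the following holds:*

1. *$\mathbb E[(w_{ji}^{(\ell)})^r\,w_{ji'}^{(\ell)}]=0$ for all $j$, all $i\ne i'$ and all odd $r$;*
2. *each row of $W^{(\ell)}$ is elliptically distributed, for instance Gaussian;*
3. *$\ell\ge2$ and the rows of $W^{(\ell-1)}$ are pairwise independent.*

*Then $g_j^{(\ell)}\sim\mathrm{GWT}_{\mathbb R}(1/\Lambda_\ell)$ for all $\ell$, $j$ and $x\ne0$.*

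Condition 1 holds when the entries of each row are pairwise independent. It also shows that Theorem 3.2 cannot be strengthened to $K=\infty$.

### 3.2 Dependence across layers

We now drop admissibility and keep only the marginals. A prior is *$k$-wise independent* if any $k$ of its weights are independent.

**Theorem 3.4 ($k$-wise independence reaches depth $k$).** *Let $k\ge2$, and let the widths be arbitrary.*

1. *Under every $k$-wise independent prior, $g_j^{(\ell)}\sim\mathrm{GWT}_{\mathbb R}(1/\Lambda_\ell)$ for all $\ell\le k$, all $j$ and all $x\ne0$.*
2. *There is a $k$-wise independent prior under which $g_j^{(\ell)}\sim\mathrm{GWT}_{\mathbb R}(1/\theta_\ell)$ for all $\ell$, $j$ and $x\ne0$, where $\theta_\ell$ is the sum of the $\min(k,\ell)$ largest of $a_1,\dots,a_\ell$.*

For Gaussian marginals, the second prior gives $\beta^{(\ell)}=2/\min(k,\ell)$. Its tail parameter stops changing at depth $k$.

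## 4 Comparison with earlier results

### 4.1 Independent weights and positive dependence

Vladimirova et al. (2021a) derive (1) from a positive dependence condition on the summands of a unit, which they verify using mutual independence of the weights. Theorems 3.3 and 3.4 both contain (1). Moment estimates for multilinear forms, such as those of Kolesko and Latała (2015), apply to linear networks but again assume independent variables.

The cancelling columns in our construction adapt an example of Vladimirova et al. (2021a), in which two variables are opposite beyond a threshold. That example makes a single sum bounded. Theorem 3.1 shows that an admissible network cannot sustain this cancellation along its depth, and Theorem 3.2 shows exactly how much it can sustain.

Two other devices are borrowed. Moments are corrected by polynomials on a bounded set, as in Diakonikolas et al. (2017). Truncated inclusion–exclusion is a classical way to build $k$-wise independent events; see Benjamini et al. (2012) for background on such laws.

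### 4.2 Dependent weights

Vladimirova et al. (2021b) allow elliptical weight vectors that are independent across units, and study the dependence between units. Lee et al. (2023) obtain infinite-width limits for Gaussian scale mixtures. Nait Saada et al. (2023) show that exchangeable uncorrelated weights, under further moment conditions, retain the Gaussian process limit. At finite width, Theorem 3.2 shows that the marginals, exchangeability and finitely many mixed moments do not determine the tail parameter. To our knowledge, neither the region (6) nor the threshold of Theorem 3.4 has appeared before.

## 5 Future applications

**Designing priors.** Wolinski and Arbel (2022) control the tails of pre-activations by choosing the weight law and the activation together. Dependence is another means of control. With equal marginals and independent, symmetric, nonsingular layers, it can halve the growth of $1/\beta^{(\ell)}$ and cannot do more.

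**Cold posterior effect.** Vladimirova et al. (2021a) suggest that heavy tails in function space may be beneficial. Priors like that of Example 3.1 change the tail parameter of the units while fixing that of the weights, so they could help to separate the two effects. Our results are asymptotic in the tail at fixed width, and do not say at which probability levels the difference becomes visible.

## 6 Conclusion

Under admissible dependence, the additive formula for tail parameters is replaced by the inequalities (6), and every solution of these inequalities occurs. Under $k$-wise independence, the formula is guaranteed for exactly the first $k$ layers.

## Appendix A. Tails and moments

**Proof of Lemma 2.1.** *Part 1.* A slowly-varying function is $t^{o(1)}$ (Bingham et al., 1989, Proposition 1.3.6), which gives necessity.

Conversely, write either tail as $\exp(-t^\beta e^{f(\log t)})$ with $f(u)=o(u)$. Choose $u_0\geq0$ and $C_n\ge0$ such that $|f(u)|\le u/n+C_n$ for all $u\ge u_0$. The function $F(u)=\inf_n(u/n+C_n)$ dominates $|f|$ and is concave, nondecreasing and $o(u)$. Hence $F(u+v)-F(u)\to0$ for each fixed $v$. The functions $e^{\pm F(\log t)}$ are therefore slowly varying, and they give the required bounds.

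*Part 2.* Fix $0<\eta<\lambda$ and let $t$ be large. For $p=t^{1/(\Lambda+\eta)}$ we have $\|X\|_p\le t/e$, so Markov's inequality gives $\mathbb P(|X|\ge t)\le e^{-p}$. For $p=t^{1/(\lambda-\eta)}$ we have $t\le\|X\|_p/2$, so the Paley–Zygmund inequality for $|X|^p$ gives

$$\mathbb P(|X|\ge t)\ge(1-2^{-p})^2\big(\|X\|_p/\|X\|_{2p}\big)^{2p}\ge e^{-Cp\log p}.$$

Use symmetry and let $\eta\to0$.

*Part 3.* Sufficiency follows from parts 1 and 2. For necessity, integrating $\mathbb P(|X|\ge t)\le C\exp(-t^{1/(\theta+\eta)})$ gives $\|X\|_p\le Cp^{\theta+\eta}$. With $t=p^{\theta-\eta}$, we also have $\|X\|_p\ge t\,\mathbb P(|X|\ge t)^{1/p}\ge t/e$ for large $p$. ∎

## Appendix B. Lower bounds for admissible priors

**Proof of Lemma 3.1.** For a deterministic vector $h$,

$$\sigma_\ell|h|\le\|w_j^{(\ell)}\cdot h\|_2\le\|w_j^{(\ell)}\cdot h\|_p\le\|w_j^{(\ell)}\|_p\,|h|.$$

Conditioning on $h^{(\ell-1)}$ gives (3).

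For (4), put $B=W^{(\ell-1)}$ and fix vectors $v,h$. The variables $v\cdot\phi(Bh)$ and $v\cdot\phi(-Bh)$ have the same law. By (2), their difference is $\kappa\,v^\top Bh$. The linear form $B\mapsto v^\top Bh$ has coefficient matrix $vh^\top$, of norm $|v||h|$. Therefore

$$\|v\cdot\phi(Bh)\|_p\ge\tfrac\kappa2\|v^\top Bh\|_2\ge\tfrac\kappa2\sigma_{\ell-1}|v||h|.$$

Raise this to the power $p$ and integrate over $v=w_j^{(\ell)}$ and $h=h^{(\ell-2)}$. Since $v$, $B$ and $h$ are independent, (4) follows.

Each $g_j^{(\ell)}$ is symmetric, so (2) and the Lipschitz property give

$$\tfrac\kappa2\|g_j^{(\ell)}\|_p\le\|h_j^{(\ell)}\|_p\le C(1+\|g_j^{(\ell)}\|_p).$$

By (3) and induction from $m_0=|x|>0$, these norms are bounded below uniformly in $p\ge2$. This proves (5). The proof did not use the form of the marginals. ∎

**Proof of Theorem 3.1.** We start with the first layer. The map $N_p(x)=\|w_j^{(1)}\cdot x\|_p$ is a seminorm, and $N_p(e_1)=p^{a_1+o(1)}$. On any line parallel to $e_1$, the set

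$$\{x:\ N_{2^n}(x)\le n^{-2}N_{2^n}(e_1)\}$$

has diameter at most $2n^{-2}$, by the triangle inequality. By the Borel–Cantelli lemma on each line and Fubini's theorem, almost every $x$ belongs to only finitely many of these sets. Together with (3), this gives $\|g_j^{(1)}\|_p=p^{a_1+o(1)}$ for all $j$ and almost every $x$.

Fix such an $x$. We have $\|w_j^{(\ell)}\|_p=p^{a_\ell+o(1)}$ and $\lambda_\ell=\max\{\lambda_{\ell-1},\lambda_{\ell-2}+a_\ell\}$. Induction with (3)–(5) gives

$$p^{\lambda_\ell-o(1)}\le\|g_j^{(\ell)}\|_p\le p^{\Lambda_\ell+o(1)},$$

and Lemma 2.1(2) yields the tail bounds.

If the pre-activations are $\mathrm{GWT}_{\mathbb R}(1/\theta_\ell)$, then $\|g_j^{(\ell)}\|_p$ and $m_\ell$ are both $p^{\theta_\ell+o(1)}$. Comparing exponents in (3) and (4) gives (6). ∎

**Proof of Theorem 3.3.** By (3), (5) and Lemma 2.1(3), it suffices to prove $\|g_j^{(\ell)}\|_p\ge p^{a_\ell-o(1)}m_{\ell-1}$ for even $p$. Write $w=w_j^{(\ell)}$.

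Under condition 1, $\mathbb E[(w\cdot h)w_i^{p-1}]=h_i\|w_i\|_p^p$ for deterministic $h$. Hölder's inequality gives $\|w\cdot h\|_p\ge|h_i|\,\|w_i\|_p$. Hence

$$\|g_j^{(\ell)}\|_p\ge\|w_{ji}^{(\ell)}\|_p\,\|h_i^{(\ell-1)}\|_p,\tag{7}$$

and we maximize over $i$.

Under condition 2, let $\Sigma$ be the covariance of $w$. Then $w\cdot h$ has the law of $(h^\top\Sigma h/\Sigma_{11})^{1/2}w_1$, so $\|w\cdot h\|_p\ge c|h|\,\|w_1\|_p$. Condition on $h^{(\ell-1)}$.

Under condition 3, let $B_i$ be row $i$ of $B=W^{(\ell-1)}$, and fix $v,h$. Pairwise independence gives

$$f(B_i):=\mathbb E[v\cdot\phi(Bh)\mid B_i]=v_i\,\phi(B_i\cdot h)+\text{constant}.$$

Thus $f(B_i)-f(-B_i)=\kappa v_i\,B_i\cdot h$. By Jensen's inequality and symmetry,

$$\|v\cdot\phi(Bh)\|_p\ge\|f(B_i)\|_p\ge\tfrac\kappa2|v_i|\,\|B_i\cdot h\|_p.$$

Integrating over $v=w$ and $h=h^{(\ell-2)}$ gives $\|g_j^{(\ell)}\|_p\ge\frac\kappa2\|w_i\|_p\|g_i^{(\ell-1)}\|_p$. Maximize over $i$ and use (5). ∎

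## Appendix C. Construction of the priors

**Lemma C.1 (Cancellation).** *Suppose that $W^{(\ell)}=\mathbf 1(\alpha_\ell+\gamma_\ell)^\top+E_\ell$, where $\gamma_\ell\cdot\mathbf 1=0$ and the triples $(\alpha_\ell,\gamma_\ell,E_\ell)$ are independent across layers. Then, for $\ell\ge2$,*

$$\|g_j^{(\ell)}\|_p\le(\|\alpha_\ell\|_p+\|E_\ell\|_p)\,m_{\ell-1}+\mathrm{Lip}(\phi)\,\|\gamma_\ell\|_p\,\|E_{\ell-1}\|_p\,m_{\ell-2}.$$

*Proof.* We have $g^{(\ell-1)}=S\mathbf 1+E_{\ell-1}h^{(\ell-2)}$ for a scalar $S$. Hence

$$|\gamma_\ell\cdot h^{(\ell-1)}|=|\gamma_\ell\cdot(h^{(\ell-1)}-\phi(S)\mathbf 1)|\le\mathrm{Lip}(\phi)\,|\gamma_\ell|\,|E_{\ell-1}|\,|h^{(\ell-2)}|.$$

The remaining terms of $g_j^{(\ell)}$ are bounded by $(|\alpha_\ell|+|E_\ell|)\,|h^{(\ell-1)}|$. Take norms and use independence. ∎

**Proof of Example 3.1.** The prior is admissible. Since $z\cdot x$ is a nondegenerate Gaussian, $\|g_j^{(1)}\|_p\asymp\sqrt p$. Lemma C.1 with $(\alpha,\gamma,E)=(0,z,U)$, together with Lemma 3.1, gives

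$$\|g_j^{(\ell)}\|_p\asymp m_\ell\asymp m_{\ell-1}+\sqrt p\,m_{\ell-2}.$$

Hence $\|g_j^{(\ell)}\|_p\asymp p^{\lceil\ell/2\rceil/2}$, and Lemma 2.1(3) applies. ∎

The next lemma builds one layer with exact marginals. The function $b$ sets the proportion of large weights that are left uncancelled.

**Lemma C.2 (One layer).** *Consider matrices with $n$ columns and $N$ entries. Let $\mu$ be symmetric and $\mathrm{GWT}_{\mathbb R}(1/a)$. Let $b:\mathbb R\to[0,1]$ be even and measurable, with $b\equiv1$ if $n=1$. For every large integer $M$ there are laws $P,Q$ on these matrices, both invariant under $W\mapsto-W$ and with all marginals $\mu$, such that:*

1. *$P$ satisfies (a)–(c) of Theorem 3.2, and $\frac12Q\le P\le\frac32Q$.*
2. *A matrix of law $Q$ can be realized as $\mathbf 1(\alpha+\gamma)^\top+E$, where*
$$\gamma\cdot\mathbf 1=0,\qquad\|\gamma\|_p\le p^{a+o(1)},\qquad\|E\|_p\le C\log p,$$
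$$\|\alpha\|_p\asymp A(p):=\Big(\int_{|t|>M}|t|^p\,b(t)\,\mu(dt)\Big)^{1/p},$$
*and $\|\alpha\cdot h\|_p\ge n^{-1/2}\|\alpha\|_p|h|$ for every deterministic $h$. If $b\equiv1$, then $\gamma=0$.*

*Proof.* **Step 1: splitting the marginal.** Let $u(t)=1$ for $|t|\le M$ and $u(t)=\exp(-e^{|t|})$ otherwise. Write $\mu=\nu_0+\nu_1+\nu_2$, where

$$\nu_0=u\mu,\qquad\nu_1=b(1-u)\mu,\qquad\nu_2=(1-b)(1-u)\mu.$$

These measures are symmetric. Let $\rho_s$ be the mass of $\nu_s$, and put $\pi=\nu_0/\rho_0$. As $M\to\infty$, both $\rho_1$ and $\rho_2$ tend to zero.

Partition $\{|t|>M\}$ into the cells $(r,r+1]$ and $[-r-1,-r)$, for integers $r\ge M$. To *fill a column near $T$ from $\nu_s$* means to draw its entries independently from $\nu_s$ conditioned on the cell containing $T$.

**Step 2: the law $Q$.** Let $Q$ be the following mixture, omitting any component of probability zero.

- With probability $q_1=n\rho_1$, draw $T\sim\nu_1/\rho_1$ and, independently, a uniform column $i$. Fill that column near $T$ from $\nu_1$. Set $\alpha=Te_i$ and $\gamma=0$.
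- With probability $q_2=n\rho_2/2$, draw $T\sim\nu_2/\rho_2$ and, independently, a uniform ordered pair of distinct columns $i,i'$. Fill them near $T$ and near $-T$, respectively, from $\nu_2$. Set $\alpha=0$ and $\gamma=T(e_i-e_{i'})$.
- With the remaining probability, select no column and set $\alpha=\gamma=0$.

In each case, all entries outside the selected columns are drawn independently from $\pi$.

An entry of a selected column has law $\nu_s/\rho_s$. Each marginal of $Q$ is therefore $\nu_1+\nu_2+(1-\rho_1-\rho_2)\pi=\mu$. The law $Q$ is invariant under row permutations, column permutations and $W\mapsto-W$.

Conditioning on the cell of $T$ shows that $Q$ is a countable mixture of product laws, each absolutely continuous with respect to $\mu^{\otimes N}$. The third component makes the density of $Q$ positive everywhere, and at least $1-q_1-q_2$ on $[-M,M]^N$. In particular, $Q\to\mu^{\otimes N}$ in total variation as $M\to\infty$.

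**Step 3: norms.** Each entry of $E=W-\mathbf 1(\alpha+\gamma)^\top$ either has modulus at most 1 or is drawn from $\pi$. Since $\pi(|t|>y)\le C\exp(-e^y)$, we get $\|E\|_p\le C\log p$. Moreover,

$$\|\gamma\|_p^p=\tfrac n2\,2^{p/2}\int|t|^p\,d\nu_2,\qquad\|\alpha\|_p^p=n\int|t|^p\,d\nu_1.$$

The stated bounds follow, because $\nu_2\le\mu$ and $\frac12\le1-u\le1$ on $\{|t|>M\}$. Since column $i$ is uniform and independent of $T$,

$$\|\alpha\cdot h\|_p^p=\|\alpha\|_p^p\cdot\frac1n\sum_i|h_i|^p\ge\|\alpha\|_p^p\,(|h|^2/n)^{p/2}.$$

**Step 4: matching moments.** Fix $R$ such that the restriction of $\mu$ to $[-R,R]$ has more than $K$ support points. This is possible because $\mu$ has unbounded support. The monomials $1,t,\dots,t^K$ are then linearly independent in $L^2(\mu|_{[-R,R]})$. Let $f_0,\dots,f_K$ be the dual basis in their span, extended by zero outside $[-R,R]$. Thus

$$\int t^r f_d(t)\,\mu(dt)=\mathbb 1_{\{r=d\}}\qquad(0\le r,d\le K).$$

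These functions are bounded and do not depend on $M$. By uniqueness, $f_d(-t)=(-1)^df_d(t)$.

For $\mathbf d\in\{0,\dots,K\}^N$, define

$$c_{\mathbf d}=\int w^{\mathbf d}\,d(\mu^{\otimes N}-Q),\qquad F(w)=\sum_{\mathbf d}c_{\mathbf d}\prod_{e=1}^Nf_{d_e}(w_e),\qquad P=Q+F\mu^{\otimes N}.$$

By duality, $P$ and $\mu^{\otimes N}$ give the same integral to every such $w^{\mathbf d}$.

Since $Q$ has marginals $\mu$, we have $c_{\mathbf d}=0$ unless $\mathbf d$ has at least two nonzero coordinates. Also, $\int f_d\,d\mu=0$ for $d\ge1$. The correction therefore changes neither the total mass nor any marginal.

The coefficients $c_{\mathbf d}$ are invariant under row and column permutations, and they vanish when $\sum_ed_e$ is odd. So $P$ inherits the symmetries of $Q$.

Finally, Hölder's inequality bounds $\int w^{2\mathbf d}\,dQ$ uniformly in $M$, since the marginals are fixed. Convergence in total variation and the Cauchy–Schwarz inequality then give $c_{\mathbf d}\to0$, so $\sup|F|\to0$. The function $F$ vanishes outside $[-R,R]^N$, and on that cube the density of $Q$ is at least $1/2$ for large $M$. Hence, for large $M$, we have $\frac12Q\le P\le\frac32Q$ and $P$ is a probability law satisfying (b). ∎

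**Proof of Theorem 3.2.** Apply Lemma C.2 to each layer, with $b_1\equiv1$ and with functions $b_2,\dots,b_L$ chosen below. Use the prior $\bigotimes_\ell P_\ell$. It satisfies (a)–(c), and it is admissible because $K\ge2$.

**Step 1: a recursion.** The $L^p$ norms of a unit under $\bigotimes P_\ell$ and $\bigotimes Q_\ell$ differ by a factor of at most $2^{L/p}$. Up to constants, we may therefore use the decomposition of Lemma C.2. Lemma C.1 gives

$$\|g_j^{(\ell)}\|_p\le C(A_\ell(p)+\log p)\,m_{\ell-1}+p^{a_\ell+o(1)}m_{\ell-2}.$$

For $\ell=1$ the same bound holds without the last term, since $\gamma_1=0$.

For a lower bound, restrict to the first mixture component of layer $\ell$. On it $\gamma_\ell=0$, and off it $\alpha_\ell=0$. The triangle inequality gives

$$\|g_j^{(\ell)}\|_p\ge(cA_\ell(p)-C\log p)\,m_{\ell-1}.$$

Since $m_{\ell-1}\le\|g_j^{(\ell)}\|_p/\sigma_\ell$ by (3), it follows that

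$$\|g_j^{(\ell)}\|_p\ge c\,(1+A_\ell(p))\,m_{\ell-1}/\log p.$$

Together with (4), these bounds give, for every $j$ and every $x\ne0$,

$$\|g_j^{(\ell)}\|_p=p^{o(1)}\max\big\{(1+A_\ell(p))\,m_{\ell-1},\ p^{a_\ell}m_{\ell-2}\big\},\tag{8}$$

where the second term is absent for $\ell=1$. By (5), the same formula holds for $m_\ell$.

We will also use the following consequence of Lemma 2.1(1). For $0<\delta'<\delta\le a_\ell$ and large $p$,

$$\mu_\ell\big((p^{\delta'},p^{\delta}]\big)=\exp(-p^{\delta'/a_\ell+o(1)})-\exp(-p^{\delta/a_\ell+o(1)})\ge e^{-p}.\tag{9}$$

We always have $A_\ell(p)\le p^{a_\ell+o(1)}$. Taking $\delta=a_1$ in (9) and letting $\delta'\uparrow a_1$ shows that $A_1(p)=p^{a_1+o(1)}$.

**Step 2: a prescribed profile.** For $\ell\ge2$, put $\delta=\theta_\ell-\theta_{\ell-1}\in[0,a_\ell]$. Take $b_\ell\equiv0$ if $\delta=0$, and $b_\ell(t)=\exp(-|t|^{1/\delta})$ otherwise. We claim that

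$$1+A_\ell(p)=p^{\delta+o(1)}.$$

This is clear for $\delta=0$. For $\delta>0$, maximizing $|t|^pb_\ell(t)$ gives $A_\ell(p)\le(\delta p/e)^\delta$. On $(p^{\delta'},p^\delta]$ we have $b_\ell\ge e^{-p}$, so (9) gives $A_\ell(p)\ge e^{-2}p^{\delta'}$ for large $p$. Letting $\delta'\uparrow\delta$ proves the claim.

By induction, the right side of (8) has exponent $\max\{\theta_\ell,\ a_\ell+\theta_{\ell-2}\}$. This equals $\theta_\ell$ by feasibility. Lemma 2.1(3) gives $g_j^{(\ell)}\sim\mathrm{GWT}_{\mathbb R}(1/\theta_\ell)$.

**Step 3: failure of the GWT property.** Let $p_2=2$ and $p_{r+1}=p_r^{r^4}$. For $\ell\ge2$, let $b_\ell(t)$ be the indicator that

$$|t|\in\bigcup_{r\ge2}\big(p_r^{1/r},\,p_r^{\,r}\big].$$

Along $p=p_r$, the $r$-th interval eventually contains $(p^{\delta'},p^{a_\ell}]$ for each $\delta'\in(0,a_\ell)$. By (9), $1+A_\ell(p)=p^{a_\ell+o(1)}$ along this sequence. Then (8) gives $\|g_j^{(\ell)}\|_p=p^{\Lambda_\ell+o(1)}$.

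Along $p=p_r^{r^2}$, the function $b_\ell$ vanishes for $p^{1/r}<|t|\le y$, where $y=p^{r^2/(r+1)}$. Let $w\sim\mu_\ell$. Since $|w|\mathbb 1_{\{|w|>y\}}\le w^2/y$,

$$1\le 1+A_\ell(p)\le1+p^{1/r}+\|w\|_{2p}^2/y=p^{o(1)}.$$

Along this second sequence, (8) gives $\|g_j^{(\ell)}\|_p=p^{\lambda_\ell+o(1)}$.

For $\ell\ge2$ we have $\lambda_\ell<\Lambda_\ell$. By Lemma 2.1(3), the symmetric variable $g_j^{(\ell)}$ is not GWT with any parameter. ∎

## Appendix D. Limited independence across layers

**Proof of Theorem 3.4(1).** *Upper bound.* Let $s\geq 1$. If every weight of each layer $r\le\ell$ has modulus at most $s^{a_r}$, then $|g_j^{(\ell)}|\le Cs^{\Lambda_\ell}$. A union bound gives

$$\mathbb P(|g_j^{(\ell)}|>Cs^{\Lambda_\ell})\le\exp(-s^{1+o(1)}).$$

By Lemma 2.1(1), it remains to bound both tails from below. Fix a sign $\tau$ and an index $i_0$ with $x_{i_0}\ne0$.

*First layer.* Condition on $\tau x_{i_0}w_{ji_0}^{(1)}\ge t$. By pairwise independence, the other weights of that row keep their marginal laws. With conditional probability at least $1/2$, they are all bounded by a constant that does not depend on $t$. Hence

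$$\mathbb P(\tau g_j^{(1)}\ge t-C)\ge\tfrac12\,\mathbb P(\tau x_{i_0}w_{ji_0}^{(1)}\ge t),$$

which is the required bound.

*Layers $2\le\ell\le k$.* Let $v_1,\dots,v_\ell$ be the weights on the path that starts at input $i_0$, passes through unit 1 of each intermediate layer, and ends at unit $j$. Put $a_*=\min_ra_r$. Given $u\in(0,1)$, choose $u'\in(u,1)$ with

$$(u'-u)\,a_\ell<(1-u')\,a_*.\tag{10}$$

Let $\mathcal A_s$ be the event that $\mathrm{sign}(x_{i_0})\,v_1\ge s^{a_1}$ and $v_r\ge s^{a_r}$ for $1<r<\ell$. Let $\Omega_s\subseteq\mathcal A_s$ be the event that, in addition:

- $\tau v_\ell\ge s^{ua_\ell}$;
- every weight off the path, in each layer $r\le\ell$, has modulus at most $s^{u'a_r}$.

The event $\mathcal A_s$ involves $\ell-1\le k-1$ weights. It therefore has probability $\exp(-s^{1+o(1)})$ and is independent of each other single weight. A union bound gives

$$\mathbb P(\Omega_s)\ge\mathbb P(\mathcal A_s)\big[\exp(-s^{u+o(1)})-\exp(-s^{u'+o(1)})\big]=\exp(-s^{1+o(1)}).$$

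Put $\eta=s^{-(1-u')a_*}$ and $\Pi_r=|x_{i_0}v_1\cdots v_r|$. On $\Omega_s$, for $r<\ell$, the off-path weights of layer $r$ have modulus at most $\eta|v_r|$, and $\eta\Pi_r\ge cs^{u'a_*}\to\infty$. We claim that, uniformly on $\Omega_s$ for large $s$,

$$c\,\Pi_r\le h_1^{(r)}\le C\,\Pi_r,\qquad|h_i^{(r)}|\le C\eta\,\Pi_r\quad(i\ne1),\qquad 1\le r<\ell.$$

Indeed, the path contributes a positive term of order $\Pi_r$ to $g_1^{(r)}$. Every other summand of a pre-activation of layer $r$ contains an off-path weight and is $O(\eta\Pi_r)$. Both statements are immediate for $r=1$ and follow from the induction hypothesis for $r>1$. The Lipschitz property and (2) transfer these bounds to $h^{(r)}$, which proves the claim.

At layer $\ell$, the claim and (10) give

$$\tau g_j^{(\ell)}\ge\Pi_{\ell-1}\big(cs^{ua_\ell}-C\eta\,s^{u'a_\ell}\big)\ge c\,s^{\Lambda_{\ell-1}+ua_\ell}\qquad\text{on }\Omega_s.$$

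Letting $u\uparrow1$ yields $\mathbb P(\tau g_j^{(\ell)}\ge t)\ge\exp(-t^{1/\Lambda_\ell+o(1)})$. ∎

**Proof of Theorem 3.4(2).** Let $\mathcal B_r$ be the event that some weight of layer $r$ exceeds $M$ in modulus. Let $\epsilon_r>0$ be its probability under the iid prior, and write $\epsilon_T=\prod_{r\in T}\epsilon_r$. For $S\subseteq\{1,\dots,L\}$ with $|S|\le k$, define

$$\omega(S)=\sum_{T\supseteq S,\ |T|\le k}(-1)^{|T|-|S|}\,\epsilon_T,$$

and set $\omega(S)=0$ for larger sets.

As $M\to\infty$, we have $\omega(S)/\epsilon_S\to1$ whenever $|S|\le k$. Fix $M$ so large that all these numbers are positive and that $\mu_r(0<|t|\le M)>0$ for every $r$. Möbius inversion gives

$$\sum_{S\supseteq T}\omega(S)=\epsilon_T\qquad(|T|\le k).$$

Thus $\omega$ is a probability law. Under it, the events $\{r\in S\}$ are $k$-wise independent with probabilities $\epsilon_r$.

Draw $S\sim\omega$. Given $S$, draw the layers independently from their iid laws, conditioned on $\mathcal B_r$ if $r\in S$ and on its complement otherwise. Any $k$ entire layers then have the same joint law as under the iid prior. In particular, the prior has marginals $\mu_r$ and is $k$-wise independent.

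Given $S$, the layers are independent, invariant under sign changes of single entries, and have nonsingular covariance. So (3), (5) and (7) hold conditionally on $S$. The conditional $L^p$ norm of a weight of layer $r$ is $p^{a_r+o(1)}$ if $r\in S$, and is of constant order otherwise. Hence the conditional $L^p$ norm of $g_j^{(\ell)}$ is

$$p^{\sum_{r\in S,\ r\le\ell}a_r+o(1)}.$$

There are finitely many sets $S$, and those of positive probability are exactly those with $|S|\le k$. The unconditional exponent is the maximum over these sets, which is $\theta_\ell$. Since $g_j^{(\ell)}$ is symmetric, Lemma 2.1(3) completes the proof. ∎
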